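# A Sharp-Order Bound for the Benefit of Non-diagonal Nominal Inertia in the Disturbance Observer-based Control of Serial Revolute Arms

Claude

*Autonomous unpublished manuscript*

*Abstract* — A Disturbance Observer (DOb) for a robot arm can be built on a constant nominal inertia matrix that dominates the true inertia matrix in every configuration. This paper asks how much the non-diagonal terms of such a matrix can gain. The question is answered, up to an absolute constant in the worst case, for rigid serial arms whose revolute joints turn through full revolutions. If no two consecutive axes are parallel, every dominating matrix can be replaced by a dominating diagonal matrix that is at most $C/\sin^2\alpha$ times as large. Here $\alpha$ is the smallest twist angle, and $C$ is independent of the lengths, the masses and the number of joints. The order $1/\sin^2\alpha$ is attained. If two consecutive axes are parallel, the gain can be arbitrarily large. The same bound, with $\alpha$ the smallest nonzero twist, then holds for an $n$-parameter family that couples only joints within a run of parallel axes. The constant $C$ obtained is large, so a closed-form design with a moderate factor for short arms is also given.

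## I. INTRODUCTION

ACCELERATION-BASED control compensates the dynamics of a robot with very little modelling. A DOb estimates the difference between the arm and a constant nominal inertia, and the estimate is fed back in an inner loop [1], [2]. The choice of this inertia is constrained from both sides. A larger value improves stability [3], while velocity filtering and sampling limit the product of the observer bandwidth and the ratio of nominal to true inertia [4], [5]. An identified, configuration-dependent model eases this conflict [6], at the price of the simplicity of the method.

The nominal inertia matrix $M_{\rm n}$ is conventionally diagonal. Sariyildiz, Sekiguchi, Nozaki, Ugurlu and Ohnishi [1] proposed the rule $M_{\rm n}\ge M(q)$, where $M(q)$ is the true inertia matrix. They reported that non-diagonal terms improve the trade-off between robustness and noise, and they left the optimal design open. Their experiments used a planar arm, in which all joint axes are parallel. This raises a question: *for which arms can the non-diagonal terms help, and by how much?*

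This paper shows that the twist angles between consecutive axes decide the worst case, for rigid serial arms with fully rotating revolute joints. *Theorem 1* gives a closed-form matrix that couples only joints within a run of parallel axes. It is within a factor $n(n+1)\cot^2(\alpha/2)$ of every matrix obeying the rule, where $n$ is the number of joints and $\alpha$ is the smallest nonzero twist. *Theorem 2*, the main result, shows that matrices of the same form achieve a factor $C/\sin^2\alpha$ for every $n$. *Theorem 3* shows that this order is sharp. It also shows that, for given twist angles, the gain over diagonal matrices is unbounded exactly when two consecutive axes are parallel.

The closest earlier results concern $M(q)$ itself. Youcef-Toumi and Asada [7] gave conditions on the axes and masses under which it is diagonal or constant. Ghorbel, Srinivasan and Spong [8] studied its uniform scalar bounds. Featherstone [9] observed condition numbers growing as fast as $n^4$. These works do not compare structured constant bounds on $M(q)$ with arbitrary ones. The proof of Theorem 2 uses the little Grothendieck inequality and the separation argument that usually accompanies it, both classical [10], [11]. The new ingredient is the kinematic estimate in Eq. (12).

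Section II collects the kinematics and two standard tools. Section III describes the design problem, and Section IV proves the theorems. Examples follow in Section V and conclusions in Section VI.

## II. PRELIMINARIES

Consider a serial arm with $n$ rigid links and $n$ revolute joints. Every joint angle ranges over the full circle, and $M(q)$ is positive definite for all $q$. Lengths, offsets and mass distributions are otherwise arbitrary. Matrix inequalities are inequalities of quadratic forms.

Let $a_j$ be the unit direction of axis $j$. Orient the axes so that the twist angle $\alpha_j$ between $a_j$ and $a_{j+1}$ lies in $[0,\pi/2]$. Put $\alpha_n=0$, $a_{n+1}=a_n$, $c_j=\cos\alpha_j$ and $s_j=\sin\alpha_j$. Fix in link $j$ a right-handed orthonormal frame $(x_j,y_j,a_j)$ such that

$$a_{j+1}=c_ja_j+s_jy_j. \tag{1}$$

Let $R=\{r:\alpha_r>0\}$, $\alpha=\min_{r\in R}\alpha_r$ and $\sigma=\sin\alpha$. If $R$ is empty, put $\alpha=\pi/2$. The index $r$ always ranges over $R$.

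A *group* is a maximal run of consecutive parallel axes. Thus $R$ consists of the last joints of all groups except the final one. Define $w=T\dot q$ by letting $w_j$ be the sum of the $\dot q_i$ over the joints $i\le j$ in the group of $j$. The matrix $T$ is constant and invertible. The angular velocity of link $m$ is

$$\omega_m=w_ma_m+\sum_{r<m}w_ra_r. \tag{2}$$

Let $p$ denote a particle of the arm, and let $\|\cdot\|$ be the $L^2$ norm with respect to the mass distribution. Then $\dot q^TM(q)\dot q=\|\dot p\|^2$. Put $N(w)=\max_q\|\dot p\|$.

*Property 1:* There are scalar functions $\xi_m,\eta_m$ of the particle, independent of $q$, such that

$$\dot p=\sum_m\omega_m\times z_m,\qquad z_m=\xi_mx_m+\eta_my_m. \tag{3}$$

Indeed, for $p$ on link $k$, put $p_{k+1}=p$ and let $p_m$ be the orthogonal projection of $p_{m+1}$ on axis $m$. The vector $z_m=p_{m+1}-p_m$ is fixed in link $m$, and $p_1$ is at rest. Put $z_m=0$ for $m>k$.

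*Property 2:* Let $h_m=y_m+c_ma_m$. Starting from $\delta_{n+1}=0$, define $\zeta_m=\eta_m-s_m\delta_{m+1}$ and $\delta_m=c_m(\zeta_m+\delta_{m+1})$. Then

$$\dot p=\sum_m\omega_m\times u_m,\qquad u_m=\xi_mx_m+\zeta_mh_m, \tag{4}$$

$$\eta_m-\zeta_m=s_m\sum_{k>m}c_{m+1}\cdots c_k\,\zeta_k. \tag{5}$$

Eq. (5) follows from the recursion. For Eq. (4), note that $u_m-z_m=\delta_ma_m-\delta_{m+1}a_{m+1}$. The two sums for $\dot p$ therefore differ by $\sum_m\delta_m(\omega_m-\omega_{m-1})\times a_m=0$, where $\omega_0=0$.

A *posture* is any list of frames satisfying Eq. (1). It is a configuration of the arm up to a rigid rotation, so Eq. (4) has norm at most $N(w)$ in every posture.

*Property 3 (little Grothendieck inequality [10], [11]):* If $A\ge0$, then

$$\max\{\operatorname{tr}(AX):X\ge0,\ X_{ii}\le1\}\le\frac\pi2\max_{|\lambda_i|\le1}\lambda^TA\lambda .$$

*Property 4 (Hahn–Banach theorem):* Let $\Psi$ be concave on $\mathbb R^n_+$ and let $H$ be finite and convex on $\mathbb R^n$, both positively homogeneous of degree one. If $\Psi\le H$ on $\mathbb R^n_+$, then some linear function is at least $\Psi$ on $\mathbb R^n_+$ and at most $H$ on $\mathbb R^n$.

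## III. THE NOMINAL INERTIA MATRIX OF THE DOB

### A. Design Constraints

The controller of [1] applies the torque

$$\tau=M_{\rm n}\ddot q^{des}+g_{DOb}M_{\rm n}(\dot q^{des}-\dot q), \tag{6}$$

where $g_{DOb}$ is the observer bandwidth and $\ddot q^{des}$ comes from the outer loop. Call a constant symmetric $M_{\rm n}$ *admissible* if $M_{\rm n}\ge M(q)$ for all $q$. This rule is taken here as a design specification, and no stability theorem of [1] is used. For an admissible matrix, define

$$\kappa(M_{\rm n})=\min\{\kappa:M_{\rm n}\le\kappa M(q)\text{ for all }q\}.$$

This number limits the bandwidth. Suppose that the velocity in Eq. (6) is measured through the filter $g_v/(s+g_v)$. Linearize the inner loop at rest, treating gravity as a disturbance. Each eigenvalue $\lambda$ of $M(q)^{-1}M_{\rm n}$ gives a mode with characteristic polynomial $s^2+g_vs+\lambda g_vg_{DOb}$. The criterion of [4] asks for a damping ratio of at least $1/\sqrt2$. It holds for all modes and configurations if and only if

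$$g_{DOb}\le\frac{g_v}{2\kappa(M_{\rm n})}. \tag{7}$$

### B. Diagonal, Grouped and Full Matrices

Call a matrix *grouped* if it equals $T^TDT$ with $D$ diagonal. Such a matrix has $n$ parameters and no entries between different groups. If no two consecutive axes are parallel, then $T=I$ and grouped means diagonal.

Let $\kappa_{\rm diag}$, $\kappa_{\rm grp}$ and $\kappa_{\rm full}$ be the infima of $\kappa$ over the admissible diagonal, grouped and unrestricted matrices. By Eq. (7), $\kappa_{\rm diag}/\kappa_{\rm full}$ is the factor by which non-diagonal terms can raise the bandwidth limit.

## IV. ANALYSIS OF THE NON-DIAGONAL TERMS

A first comparison comes from averaging over configurations. Let $\rho_m=\|z_m\|$, which does not depend on $q$. Let $\gamma_m$ be the number of groups up to and including that of joint $m$, and put $G=\sum_m\gamma_m\le n(n+1)/2$.

**Theorem 1:** Define the diagonal matrix $D_0$ by

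$$w^TD_0w=G\sum_m\rho_m^2W_m,\qquad W_m=w_m^2+\sum_{r<m}w_r^2 .$$

For every arm of Section II, every admissible $M_{\rm n}$ and all $q$,

$$M(q)\le T^TD_0T\le 2G\cot^2(\alpha/2)\,M_{\rm n}. \tag{8}$$

**Proof:** Eq. (2) gives $|\omega_m|^2\le\gamma_mW_m$. By Eq. (3) and the Cauchy–Schwarz inequality, $\|\dot p\|^2\le(\sum_m\rho_m|\omega_m|)^2\le w^TD_0w$.

Now let the joint angles be independent and uniform. Given $q_1,\dots,q_{m-1}$, the vector $\omega_m$ is fixed and $z_m$ turns uniformly in a plane. The terms of Eq. (3) are therefore uncorrelated, and

$$\dot q^TM_{\rm n}\dot q\ge\mathbb E\|\dot p\|^2\ge\tfrac12\sum_m\rho_m^2\,\mathbb E|\omega_m|^2 .$$

For $i<j$, Eq. (1) gives $\mathbb E[a_i\cdot a_j]=c_i\cdots c_{j-1}$. Let $\Gamma$ be the matrix of these correlations between the group directions. Let $\bar c_l\le\cos\alpha$ be the cosine of the twist between groups $l$ and $l+1$. Since $\Gamma$ is the covariance matrix of a first-order autoregression,

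$$\begin{aligned}v^T\Gamma^{-1}v&=v_1^2+\sum_l\frac{(v_{l+1}-\bar c_lv_l)^2}{1-\bar c_l^2}\\&\le|v|^2+\sum_l\frac{\bar c_l}{1-\bar c_l}(v_l^2+v_{l+1}^2)\le\cot^2(\alpha/2)\,|v|^2 .\end{aligned}$$

Hence $\mathbb E|\omega_m|^2\ge\tan^2(\alpha/2)W_m$, which proves Eq. (8). Q.E.D.

The factor in **Theorem 1** can grow as $n^2$. This leaves open whether the many couplings between groups of a long arm add up to a large gain. The main theorem shows that their combined gain is bounded independently of $n$.

**Theorem 2:** There is an absolute constant $C\le2\cdot10^{10}$ with the following property. For every arm of Section II and every admissible $M_{\rm n}$, there is a diagonal $D$ such that, for all $q$,

$$M(q)\le T^TDT\le\frac{C}{\sin^2\alpha}\,M_{\rm n}. \tag{9}$$

**Proof:** Step 1 reduces the theorem to a lower bound on $N(w)$ that does not depend on the signs of the $w_j$. Steps 2–5 prove this bound by constructing random postures.

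*Step 1: Reduction.* For $t\in\mathbb R^n_+$, define

$$S(t)=\max\Big\{\Big\|\sum_mt_m(\lambda_m\xi_m+\lambda'_m\zeta_m)\Big\|:\ |\lambda_m|,|\lambda'_m|\le1\Big\}. \tag{10}$$

This function is nondecreasing, convex and positively homogeneous.

Let $A$ be the Gram matrix of the $2n$ functions $\xi_m,\zeta_m$. Let $\hat S(t)^2$ be the maximum of $\operatorname{tr}(AX)$ over all $X\ge0$ whose two diagonal entries for link $m$ are at most $t_m^2$. It is a concave nondecreasing function of $(t_1^2,\dots,t_n^2)$. *Property 3* gives $\hat S^2\le(\pi/2)S^2$.

Put $V_m=\sum_{r<m}|w_r|$ and $t_m(w)=|w_m|+V_m$. In Eq. (4), the functions $\xi_m$ and $\zeta_m$ are multiplied by vectors of length at most $\sqrt2\,t_m(w)$. Taking $X$ to be half the Gram matrix of these vectors gives

$$N(w)^2\le2\hat S(t(w))^2=:\Psi(w_1^2,\dots,w_n^2). \tag{11}$$

The square of a sum of square roots is concave. Thus $\Psi$ is concave, nondecreasing and homogeneous of degree one.

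Steps 2–5 establish the converse estimate

$$S(t(w))\le KN(w)/\sigma,\qquad K=63300. \tag{12}$$

Assume it for now, and put $\tilde M=T^{-T}M_{\rm n}T^{-1}$. Let $w$ be a centered Gaussian vector with covariance $Y$, and put $\bar w_j=\sqrt{Y_{jj}}$. Then $\mathbb E\,t(w)=\sqrt{2/\pi}\,t(\bar w)$. Admissibility, Eq. (12) and Jensen's inequality give

$$\operatorname{tr}(\tilde MY)\ge\mathbb EN(w)^2\ge\frac{2\sigma^2}{\pi K^2}S(t(\bar w))^2\ge\frac{\sigma^2}{C}\Psi(Y_{11},\dots,Y_{nn}),$$

where $C=\pi^2K^2/2<2\cdot10^{10}$. Consequently $\Psi\le H$, where

$$H(\nu)=C\sigma^{-2}\inf\{\operatorname{tr}(\tilde MY):Y\ge0,\ Y_{jj}\ge\nu_j\text{ for all }j\}.$$

*Property 4* provides a linear function $\sum_jd_j\nu_j$ between $\Psi$ and $H$. For any $w$, take $\nu_j=w_j^2$ and $Y=ww^T$. This yields

$$N(w)^2\le\sum_jd_jw_j^2\le C\sigma^{-2}\,w^T\tilde Mw,$$

which is Eq. (9). It remains to prove Eq. (12). Fix $w$ and write $N=N(w)$.

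*Step 2: Flipping one group.* For $r\in R$, let $r'$ be the preceding element of $R$. For the first element, put $r'=0$ and $s_0=1$, and let $a_0$ be a fixed unit vector normal to the first axis.

Given a configuration, the *flip at $r$* replaces the common direction $a_r$ of the axes $r'+1,\dots,r$ by its mirror image $a_r+\Delta a_r$ in a plane containing $a_{r'}$ and $a_{r+1}$. The angles with these two vectors are preserved. Hence the frames of links $\max(r',1),\dots,r$ can be adjusted to restore Eq. (1), while $a_{r'}$, $a_{r+1}$ and all other frames stay unchanged. Do this by a fixed measurable rule that uses only the first $r$ frames.

By Eq. (2) and Eq. (4), the flip changes $\dot p$ by

$$\Delta_r\dot p=Z_r+w_r\,\Delta a_r\times\sum_{m>r}u_m, \tag{13}$$

where $Z_r$ involves only the first $r$ frames.

Let $\varphi_r$ be the angle between the planes spanned by $(a_{r'},a_r)$ and by $(a_r,a_{r+1})$. The determinant of these three vectors has modulus $s_{r'}s_r|\sin\varphi_r|$, and $|a_{r'}\times a_{r+1}|\le s_{r'}+s_r$. Therefore

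$$|\Delta a_r|\ge\frac{2s_{r'}s_r}{s_{r'}+s_r}|\sin\varphi_r|\ge\sigma|\sin\varphi_r|. \tag{14}$$

Moreover, for every configuration and all $\varepsilon_r\in[-1,1]$,

$$\Big\|\sum_r\varepsilon_r\Delta_r\dot p\Big\|\le32N. \tag{15}$$

To see this, suppose first that the $\varepsilon_r$ are nonnegative and vanish on every second element of $R$. The flips concerned alter disjoint sets of frames, so they can be combined. Perform them independently with probabilities $\theta\varepsilon_r$, where $0\le\theta\le1$, and let $P(\theta)$ be the mean of $\dot p$. Then $\|P(\theta)\|\le N$.

Each term $w_ja_j\times u_m$ of $\dot p$ involves at most two frames, so $P$ is a polynomial of degree at most two. Hence

$$\sum_r\varepsilon_r\Delta_r\dot p=P'(0)=-3P(0)+4P(1/2)-P(1)$$

has norm at most $8N$. Splitting general coefficients by sign and by the parity of their position in $R$ proves Eq. (15).

*Step 3: Steering a block.* Let $\beta=1/\sqrt6$. Take a block of consecutive links $i\le m<j$ and numbers $\lambda_m,\lambda'_m\in[-1,1]$. The block can be given a random shape, together with a unit vector $e\perp a_i$ attached to it, such that

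$$\mathbb E[e\cdot x_m]=\beta\lambda_m,\quad e\cdot h_m=\beta\lambda'_m\quad(i\le m<j),\qquad|e\cdot a_j|\le\beta. \tag{16}$$

Place the links one at a time relative to $e$. Suppose that $b_m=e\cdot a_m$ satisfies $|b_m|\le\beta$, as $b_i=0$ does. Turning link $m$ moves $(e\cdot x_m,e\cdot y_m)$ over the whole circle of radius $\sqrt{1-b_m^2}$. Choose $e\cdot y_m=\beta\lambda'_m-c_mb_m$, which has modulus at most $2\beta$.

Then $e\cdot h_m=\beta\lambda'_m$ and $|e\cdot x_m|\ge\sqrt{1-5\beta^2}=\beta$. Choose the sign of $e\cdot x_m$ with a biased coin so that its mean is $\beta\lambda_m$. Finally, Eq. (1) gives

$$b_{m+1}=c_m(1-s_m)b_m+s_m\beta\lambda'_m,$$

so $|b_{m+1}|\le\beta$ and the construction continues.

*Step 4: The bound on $S(V)$.* Assume $V\ne0$, since otherwise $S(V)=0$. Let $m_0=1$, and let $m_1$ be the first index with $V_m>0$. For $k\ge1$, let $m_{k+1}$ be the first index with $V_m\ge4V_{m_k}$. If there is none, put $m_{k+1}=n+1$ and stop. Define the blocks $B_k=\{m_k,\dots,m_{k+1}-1\}$ and the levels $U_k=V_{m_k}$. For $k\ge1$,

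$$\sum_{r\in B_{k-1}}|w_r|=U_k-U_{k-1}\ge\tfrac34U_k,\qquad\sum_{l<k}U_l\le\tfrac13U_k. \tag{17}$$

Let $U\in\mathbb R^n_+$ take the value $U_k$ on $B_k$, so that $V\le4U$. Choose $\lambda_m,\lambda'_m\in[-1,1]$ such that

$$f=\sum_kU_k\sum_{m\in B_k}(\lambda_m\xi_m+\lambda'_m\zeta_m)$$

has norm $S(U)$.

Fix a parity. Shape each block $B_k$ with $k\ge1$ of this parity by Step 3, independently, and call its attached vector $e_k$. Give all remaining joints, including the first joint of each such block, independent uniform angles. Let $e$ be a further independent vector, uniform on the unit sphere.

For $k\ge1$ of the chosen parity and $r\in B_{k-1}$, put

$$\varepsilon_r=\theta_r\operatorname{sgn}(w_r)\;e\cdot(\hat n_r\times e_k),\qquad\hat n_r=\Delta a_r/|\Delta a_r|,$$

with constants $\theta_r\in[0,1]$ chosen below. Put $\varepsilon_r=0$ for all other $r$. For $r\in B_{k-1}$ the angle $\varphi_r$ is uniform, so $\Delta a_r\ne0$ almost surely.

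Averaging over $e$ gives

$$\mathbb E[\varepsilon_r\,e\cdot\Delta_r\dot p]=\tfrac13\theta_r\operatorname{sgn}(w_r)\,\mathbb E[(\hat n_r\times e_k)\cdot\Delta_r\dot p].$$

Next average over $q_{m_k}$. This turns $e_k$ and all links $m\ge m_k$ together about $a_{m_k}$, and leaves the earlier frames fixed. Since $e_k\perp a_{m_k}$, the mean of $e_k$ is zero. Thus $Z_r$ and the terms with $m<m_k$ in Eq. (13) drop out. For $m\ge m_k$, the quantity

$$(\hat n_r\times e_k)\cdot(\hat n_r\times u_m)=e_k\cdot u_m-(\hat n_r\cdot e_k)(\hat n_r\cdot u_m)$$

has mean $(1-\frac12|\hat n_r\times a_{m_k}|^2)\,e_k\cdot u_m$. The scalar $e_k\cdot u_m$ is independent of the frames before $m_k$. Therefore

$$\mathbb E[\varepsilon_r\,e\cdot\Delta_r\dot p]=\theta_r|w_r|\chi_r\sum_{m\ge m_k}\mathbb E[e_k\cdot u_m],$$

where, by Eq. (14),

$$\chi_r=\tfrac13\mathbb E\Big[|\Delta a_r|\big(1-\tfrac12|\hat n_r\times a_{m_k}|^2\big)\Big]\ge\frac{\sigma}{3\pi}.$$

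By Eq. (17), the $\theta_r$ can be chosen so that $\sum_{r\in B_{k-1}}\theta_r|w_r|\chi_r=\sigma U_k/(4\pi)$. Eq. (15) holds for every outcome, so

$$\Big\|\sum_{k\ge1\text{ of the chosen parity}}U_k\sum_{m\ge m_k}\mathbb E[e_k\cdot u_m]\Big\|\le\frac{128\pi N}{\sigma}. \tag{18}$$

For $m\in B_k$, Eq. (16) gives $\mathbb E[e_k\cdot u_m]=\beta(\lambda_m\xi_m+\lambda'_m\zeta_m)$. For $m\ge m_{k+1}$, averaging over the uniform angle $q_{m_{k+1}}$ gives

$$\mathbb E[e_k\cdot u_m]=\mathbb E[(e_k\cdot a_{m_{k+1}})(a_{m_{k+1}}\cdot u_m)].$$

By Eq. (16), this is a combination of $\xi_m$ and $\zeta_m$ with coefficients of modulus at most $\sqrt2\,\beta$.

Add the sums in Eq. (18) for the two parities. The result is $\beta(f+f')$, where $f'$ collects the terms with $m\ge m_{k+1}$. By Eq. (17), its coefficients on each block $B_l$ have modulus at most $\sqrt2\,U_l/3\le U_l/2$. Hence $\|f'\|\le S(U)/2$, and so $\beta S(U)/2\le256\pi N/\sigma$. It follows that

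$$S(V)\le4S(U)\le2048\sqrt6\,\pi N/\sigma\le15800\,N/\sigma. \tag{19}$$

*Step 5: The bound on $S(|w_1|,\dots,|w_n|)$.* Let $L=\{m:|w_m|>2V_m\}$, and fix arbitrary $\lambda_m,\lambda'_m\in[-1,1]$. Draw $e$ uniformly on the unit sphere, and then draw $q_1,q_2,\dots$ in turn as follows.

Let $F_m$ be the component of $e\times\omega_m$ normal to $a_m$. It is known before $q_m$ is drawn. As $q_m$ varies, the pair $(F_m\cdot x_m,F_m\cdot y_m)$ describes a circle of radius $|F_m|$. With probability $1/2$, draw $q_m$ uniformly. Otherwise draw it so that this pair has conditional mean $\theta_m|F_m|(\lambda_m,\lambda'_m)/\sqrt2$, with a new constant $\theta_m\in[0,1]$. Since $e\cdot(\omega_m\times z_m)=F_m\cdot z_m$, Eq. (3) gives

$$\mathbb E[e\cdot\dot p]=\frac1{2\sqrt2}\sum_m\theta_m\,\mathbb E|F_m|\,(\lambda_m\xi_m+\lambda'_m\eta_m). \tag{20}$$

For $m\in L$, the bound $\mathbb E|F_m|\ge\sigma|w_m|/4$ holds whatever the earlier constants are. Indeed, the angle between $\omega_m$ and the direction of axis $m$ has sine at most $V_m/|w_m|<1/2$. Hence $|F_m|\ge\frac{\sqrt3}2|e\times\omega_m|$, and it suffices to show that $\mathbb E|e\times\omega_m|\ge\sigma|w_m|/\pi$.

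In the first group this mean equals $\pi|w_m|/4$. Otherwise let $r$ be the largest element of $R$ below $m$. Then $\omega_m=\omega'+w_ms_ry_r$, where $\omega'$ is known before $q_r$ is drawn. With probability $1/2$ the angle $q_r$ is uniform. In that case $y_r$ is symmetrically distributed, so the conditional mean of $|e\times\omega_m|$ is at least $s_r|w_m|\,\mathbb E|e\times y_r|\ge2\sigma|w_m|/\pi$. This proves the bound.

Choose the constants successively so that $\theta_m\mathbb E|F_m|=\sigma|w_m|/4$ on $L$ and $\theta_m=0$ elsewhere. Eq. (20) gives

$$\Big\|\sum_{m\in L}|w_m|(\lambda_m\xi_m+\lambda'_m\eta_m)\Big\|\le8\sqrt2\,N/\sigma\le12N/\sigma .$$

By Eq. (5), replacing each $\eta_m$ by $\zeta_m$ changes this sum by a combination of the $\zeta_k$. Its coefficients have modulus at most $\sum_{m<k}s_m|w_m|\le V_k$, so its norm is at most $S(V)$. Adding the indices outside $L$ costs at most $2S(V)$. Thus

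$$S(|w_1|,\dots,|w_n|)\le12N/\sigma+3S(V).$$

By subadditivity, $S(t(w))\le12N/\sigma+4S(V)$. Together with Eq. (19), this proves Eq. (12). Q.E.D.

**Remark 1:** Eq. (8) and Eq. (9) are matrix inequalities. They bound the loss in every cost that is increasing in $M_{\rm n}$ and homogeneous of degree one. Besides $\kappa$, this includes the Frobenius norm, which measures the RMS torque fed through Eq. (6) by independent velocity noises of equal variance.

**Remark 2:** For planar arms, $\kappa_{\rm grp}=\kappa_{\rm full}$. A half-turn of frame $m$ alone has the same effect in Eq. (3) as reversing $w_m$. The bounds $M(q)\le M_{\rm n}\le\kappa M(q)$, taken over all $q$, therefore survive every sign change of the coordinates $w_m$. Averaging over these changes gives a grouped matrix.

**Remark 3:** If the motors add a constant inertia $J\ge0$, the theorems apply to $M_{\rm n}-J$. The matrices $J+T^TD_0T$ and $J+T^TDT$ then achieve the same factors.

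The last theorem shows that the dependence on the twist angles cannot be improved.

**Theorem 3:** Fix $n\ge2$ and $\alpha_1,\dots,\alpha_{n-1}$, and take suprema over all arms of Section II with these twist angles. If some twist is nonzero, then

$$\frac1{\sin^2\alpha}\le\cot^2\frac\alpha2\le\sup\frac{\kappa_{\rm grp}}{\kappa_{\rm full}}\le\frac C{\sin^2\alpha}. \tag{21}$$

Furthermore, $\sup(\kappa_{\rm diag}/\kappa_{\rm full})=\infty$ if and only if $\alpha_j=0$ for some $j<n$.

**Proof:** The upper bound and the "only if" part follow from **Theorem 2**. For the rest, fix $j<n$ and let all axes pass through one point. Let link $m$ be a spherical shell centered there, with moment of inertia $I_m$. Then

$$\dot q^TM(q)\dot q=\sum_mI_m|\omega_m|^2 .$$

Take $I_m=\epsilon^{2m}$ for $m\ne j$ and $I_j=\epsilon^{2j+3}$. Substitute $w_m=\epsilon^{-m}v_m$ for $m\ne j$, and let $\epsilon\to0$.

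If $\alpha_j=\alpha$, substitute $w_j=\epsilon^{-j-1}v_j$. By Eq. (2), the form tends uniformly in $q$ to

$$|v|^2+2v_jv_{j+1}\cos\alpha .$$

The limit is constant and positive definite, so $\kappa_{\rm full}\to1$. Consider the two vectors with $(v_j,v_{j+1})=(1,\pm1)$ and all other entries zero. A grouped matrix takes the same value on both, whereas the limit takes the values $2\pm2\cos\alpha$. Hence $\liminf\kappa_{\rm grp}\ge\cot^2(\alpha/2)$.

If $\alpha_j=0$, substitute $w_j=\epsilon^{-j-3/2}v_j$. Now $w_j$ occurs only in $\omega_j$, and the form tends to $|v|^2$. Again $\kappa_{\rm full}\to1$. A diagonal matrix takes the same value on the two motions with $(\dot q_j,\dot q_{j+1})=(1,\pm1)$ and the other joints at rest. The true form is at least $4I_{j+1}$ on the first and equals $I_j$ on the second. Hence $\kappa_{\rm diag}\ge4/\epsilon$. Q.E.D.

## V. EXAMPLES

### A. Common Architectures

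Table I lists the couplings retained by a grouped matrix for three common arrangements of axes, together with the factor guaranteed by **Theorem 1**. All nonzero twists are right angles, and the joints are taken to rotate fully.

TABLE I. GROUPED DESIGNS

| Architecture | Coupled joints | Factor in Eq. (8) |
|---|---|---|
| Six joints, axes 2 and 3 parallel | 2, 3 | 34 |
| Six joints, axes 2, 3 and 4 parallel | 2, 3, 4 | 28 |
| Seven joints, no consecutive parallel axes | none | 56 |

### B. Long Arms with Identical Links

Take $n$ links of unit length with no offsets, each normal to its joint axes and carrying a unit point mass at its far end.

First let all axes be parallel. The velocities of masses $m-1$ and $m$ differ by a vector of length $|w_m|$, where mass $0$ is the fixed base point. This gives

$$\tfrac14|w|^2\le\|\dot p\|^2\le\tfrac12n(n+1)|w|^2,$$

so $\kappa_{\rm full}\le2n(n+1)$.

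Now let $M_{\rm n}$ be admissible and diagonal, and stretch the arm. Unit rates at all joints give mass $k$ the speed $k(k+1)/2$, so $\operatorname{tr}M_{\rm n}\ge n^5/20$. The rates $1,-2,1$ at joints $j,j+1,j+2$, omitting any beyond $n$, move only mass $j$, at unit speed. Thus every diagonal entry is at most $\kappa(M_{\rm n})$, and $\kappa_{\rm diag}\ge n^4/20$. Non-diagonal terms raise the bandwidth limit of this arm by a factor of at least $n^3/(40(n+1))$.

Next make every twist a right angle. In the stretched arm, the axes alternate between two perpendicular directions. Measure the rates about parallel axes in a common sense. Unit rates give mass $k$ a speed of at least $k(k+1)/(2\sqrt2)$, so an admissible diagonal matrix has trace at least $n^5/40$. The rates $1,-2,1$ at joints $j,j+2,j+4$ move at most three masses, with speeds $1,2,1$. Hence $\kappa_{\rm diag}\ge n^4/240$, and **Theorem 2** gives

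$$\kappa_{\rm full}\ge\frac{n^4}{240\,C}.$$

The planar arm admits a nominal inertia with $\kappa=O(n^2)$. Once the same links are twisted, every admissible matrix has $\kappa$ of order at least $n^4$.

The example also shows why an assumption on the joint ranges is needed. If the twisted arm is confined to the stretched configuration, then $\kappa_{\rm full}=1$, while the lower bound on $\kappa_{\rm diag}$ remains valid.

## VI. CONCLUSION

For rigid serial arms with fully rotating revolute joints, under the rule $M_{\rm n}\ge M(q)$, the twist angles determine the worst-case benefit of a non-diagonal nominal inertia up to an absolute constant. Couplings within runs of parallel axes can gain an arbitrarily large factor. All further freedom in the matrix gains at most a factor of order $1/\sin^2\alpha$, whatever the lengths, masses and number of joints, and this order is attained. The planar arm tested in [1] belongs to the class in which unbounded gains are possible.

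The constant in **Theorem 2** has not been optimized, and **Theorem 1** gives the better number for arms of ordinary size. The best constant for right-angle twists and the effect of moderate joint limits remain open.
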